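\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{White noise perturbation of KAM-stable equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 37J40, 37E40, 60H10
\medskip

\noindent{\bf Abstract.}
We study twist equilibria of time-periodic planar Hamiltonian systems, and twist
equilibria with indefinite energy in two degrees of freedom. Under nondegenerate
Lipschitz white noise of amplitude $\mu$, the exit time from a small ball is
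shown to be of order $\mu^{-2}$. Suppose in addition that there are only
countably many nearby periodic orbits (on almost every energy level in the
autonomous case), which is a generic condition. Then uniformly small changes of
the noise destroy this law. For a residual set of continuous nondegenerate
diffusion matrices, the exit time is $o(\mu^{-2})$ along one sequence $\mu\to0$
and, in the time-periodic case, much larger than $\mu^{-2}$ along another.
Moreover, a single smooth noise, square integrable in time and asymptotically
isotropic, expels the solution from a fixed ball with probability tending to one
along a sequence $\mu\to0$.
\medskip

\noindent{\bf Keywords:} Hamiltonian system, random perturbation, stability,
exit time, KAM theory
\end{quote}}

\section{Problem statement}

Let $H$ be a $C^\infty$ Hamiltonian with an equilibrium at the origin:
\begin{equation}\label{GS}
\frac{dx}{dt}=f(x,t)=J\nabla H(x,t),\qquad x\in\R^d,\qquad f(0,t)\equiv0 .
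\end{equation}
We call the origin a \emph{twist equilibrium} in the following two cases. In
both, $(\theta_j,I_j)$ are the symplectic polar variables of suitable smooth
symplectic coordinates centred at the origin.
\begin{itemize}
\item[(a)] $d=2$, the Hamiltonian and the coordinates are $2\pi$-periodic in
$t$, and
$$H=\omega_1I_1+\tfrac12A_{11}I_1^2+\mathcal O(|x|^5),\qquad A_{11}\ne0 .$$
\item[(b)] $d=4$, the system is autonomous, and, with
$\omega^\perp=(\omega_2,-\omega_1)$,
$$H=\omega\cdot I+\tfrac12AI\cdot I+\mathcal O(|x|^5),\qquad
\omega_1\omega_2<0,\qquad A\omega^\perp\cdot\omega^\perp\ne0 .$$
\end{itemize}
Such expansions exist at every elliptic equilibrium without resonances of order
at most four. By the theorems of Arnold and Moser, a twist equilibrium is
Lyapunov stable (see~\cite{SM}). The reason is that invariant tori surround it.

The perturbed system is the It\^o equation
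\begin{equation}\label{GSP}
dy=f(y,t)\,dt+\mu\,G(y,t)\,dw(t),\qquad y(0)=y_0,\qquad \sigma=\tfrac12GG^\ast ,
\end{equation}
where $w$ is a Wiener process and $G$ is deterministic. Put
$\tau_\e=\inf\{t:|y(t)|\ge\e\}$. Only the coefficients near the origin will
matter. All our matrices $\sigma$ are continuous and positive definite, so they
determine the law of the stopped solution~\cite{SV}.

\begin{Def}
The equilibrium is strongly stable on $[0;T_\mu]$ uniformly for $G\in\mathcal P$
if, for all $\e,\nu>0$, we have $\PP(\tau_\e<T_\mu)\le\nu$ for every
$G\in\mathcal P$ as soon as $|y_0|$ and $\mu$ are small enough, independently of
$G$. The value $T_\mu=\infty$ is allowed.
\end{Def}

Two results are known for systems having a local Lyapunov function with bounded
second derivatives that does not increase along solutions. Under bounded noise
the equilibrium is strongly stable for $T_\mu=o(\mu^{-2})$; this goes back to
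Khapaev (see~\cite[\S1 and Remark 2]{Sul}). Under damped noise, that is, when
$\int_0^\infty\sup_y\|\sigma\|\,dt\le h$, Sultanov~\cite[Theorem 2]{Sul} proved
strong stability with $T_\mu=\infty$. An earlier result of this kind, with a
global Lyapunov function, is due to Khasminskii~\cite{Kh}. These estimates
depend only on the size of $G$. We ask whether they survive when stability comes
from invariant tori and no Lyapunov function is given.

For integrable systems, the motion on the time scale $\mu^{-2}$ is described by
stochastic averaging~\cite{FW,FW2,Ku}. For nonintegrable systems there are
numerical studies of noisy transport~\cite{Ka}, and KAM tori have been
identified as most probable paths~\cite{ZL}. The closest rigorous work concerns
a fixed diffusion with a fast incompressible drift. There the limit is governed
by first integrals of class $W^{1,2}$~\cite{BHN,CKRZ}, and mean exit times have
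upper bounds independent of the drift~\cite{BKNR}. We show that the dependence
on the diffusion matrix is governed by a different class: first integrals whose
second derivatives are measures. KAM tori always carry Lipschitz integrals, but
they carry no nontrivial integrals of this second class under the following
condition.
\begin{itemize}
\item[(N)] Some neighbourhood of the origin contains at most countably many
periodic points of the period map in case (a), and at most countably many
periodic orbits on almost every energy level in case (b).
\end{itemize}
Condition (N) is generic by the Kupka--Smale theorem for conservative
systems~\cite{Ro}. An explicit example is given in Section~\ref{Ex}.

We prove three theorems. Under nondegenerate Lipschitz noise, the lifetime of
every twist equilibrium is of order $\mu^{-2}$ (Theorem~\ref{Th1}). Under (N)
and a typical continuous noise, $\mu^2\tau_\e$ tends to zero along one sequence
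and, in case (a), to infinity along another (Theorem~\ref{Th2}). Under (N),
stability with respect to damped noise fails for a single smooth $G$
(Theorem~\ref{Th3}).

\section{Stability under Lipschitz perturbations}

Let $\T=\R/2\pi\mathbb Z$, with normalized measure. The phase space is
$\R^2\times\T$ in case (a) and $\R^4$ in case (b). Thus functions on it are
periodic in $t$ or independent of $t$, respectively. Let $Q_r$ be its subset
$\{|y|<r\}$. The symbols $\nabla$, $\dv$, $D^2$ refer to $y$. For symmetric
matrices we write $S:S'=\sum S_{ij}S'_{ij}$, $\|S\|^2=S:S$ and
$\dv^2S=\sum\partial_i\partial_jS_{ij}$. The field
$X=\partial_t+f\cdot\nabla$ preserves volume. A \emph{first integral} is a
function $u$ with $Xu=0$ in the sense of distributions.

\begin{Lem}\label{KAM}
For a twist equilibrium there are $c\in(0,1)$, $C>0$ and a Borel union $K$ of
invariant two-dimensional tori with the following properties.
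\begin{enumerate}
\item $|Q_r\setminus K|=o(r^d)$ as $r\to0$.
\item For every small $\e$ there is a Lipschitz first integral $\chi_\e$ with
compact support in $Q_\e$ such that $0\le\chi_\e\le1$, $\chi_\e=1$ on $Q_{c\e}$,
and $|\nabla\chi_\e|\le C/\e$. In case {\rm(a)}, $\nabla\chi_\e=0$ almost
everywhere outside $K$.
\end{enumerate}
\end{Lem}

\begin{proof}
In case (b) put $\mathcal H=H$ and $\Pi=\{I_1,I_2>0\}$. In case (a) put
$\theta_2=t$, $\mathcal H=I_2+H$, $\Pi=\{I_1>0\}$, and identify the phase space
with the level $\mathcal H=0$. Then $\omega_2=1$, $A_{12}=A_{22}=0$, and again
$A\omega^\perp\cdot\omega^\perp\ne0$.

The matrix $A'=A+2\beta\omega\omega^\ast$ has determinant
$\det A+2\beta A\omega^\perp\cdot\omega^\perp$. Fix $\beta$ for which it is
nonzero. The Hamiltonian $\mathcal H+\beta\mathcal H^2$ has the same orbits as
$\mathcal H$ near the origin. After the substitution $I\mapsto\e^2I$ and
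division by $\e^4$ it becomes
$$\e^{-2}\omega\cdot I+\tfrac12A'I\cdot I+\mathcal O(\e),$$
where the remainder is estimated in every $C^k$ norm on compact subsets of
$\T^2\times\Pi$.

We use the KAM theorem of P\"oschel~\cite{Po}, whose smallness condition does
not involve the linear term. It gives the following. Let
$\omega_\e(I)=\e^{-2}\omega+A'I$, let $U\Subset\Pi$, and let $\gamma'>0$. For
small $\e$ there is a $C^1$ embedding $\Phi_\e$ of $\T^2\times U$, tending to
the identity in $C^1$ as $\e\to0$, such that $\Phi_\e(\T^2\times\{I\})$ is an
invariant torus with linear flow of frequency $\omega_\e(I)$ whenever
$|k\cdot\omega_\e(I)|\ge\gamma'|k|^{-2}$ for all $k\in\mathbb Z^2\setminus\{0\}$.

Write the ratio of the two components of $\omega_\e(I)$ as
$\omega_1/\omega_2+\e^2\ell_\e(I)$. Then $\ell_\e$ tends in $C^1(U)$ to
$\ell(I)=\omega_2^{-2}\,\omega^\perp\cdot AI$. By the twist condition, $\ell$
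and $\omega\cdot I$ are independent linear forms. For $\gamma>0$ consider the
closed set
$$\mathcal D=\big\{l:\ |k_1(\omega_1/\omega_2+\e^2l)+k_2|\ge\gamma\e^2k_1^{-2}
\ \text{ for all }k\in\mathbb Z^2,\ k_1\neq0\big\}.$$
Its complement in a fixed bounded interval has measure at most
$C\gamma\sum_{k_1\ge1}(1+\e^2k_1)k_1^{-3}\le C'\gamma$. Taking
$\gamma'=\gamma|\omega_2|/2$, we see that the hypersurfaces
$\{\ell_\e\circ\Phi_\e^{-1}=l\}$, $l\in\mathcal D$, consist of invariant tori.
They are uniformly transversal to the levels of $\mathcal H$.

Let $K$ be the union of these tori, where $U$ runs through a countable
exhaustion of $\Pi$, $\gamma=1/j$, and $\e=2^{-i}$ is small enough depending on
$U$ and $\gamma$. In case (a) we keep the tori on $\mathcal H=0$. Choosing first
$U$ large and then $\gamma$ small gives (1).

To prove (2), change the signs of $\ell,\ell_\e,\mathcal D$ if necessary so that
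$\ell>0$ on the half-line $\Pi\cap\{\omega\cdot I=0\}$. Fix $e>0$ and $U$ such
that $U$ contains the set $\{|\omega\cdot I|\le2e,\ 1/4\le\ell\le4\}$. Fix
$\gamma$ such that $|\mathcal D\cap[1,2]|\ge1/2$, and put
$$g(l)=\frac{|\mathcal D\cap[1,2]\cap[l,\infty)|}{|\mathcal D\cap[1,2]|}.$$
On the set $|\mathcal H|\le e\e^2$ take the function equal to $1$ for
$\ell\le1/2$, to $g(\ell_\e\circ\Phi_\e^{-1})$ for $1/2\le\ell\le3$, and to $0$
farther out. It is constant on each invariant hypersurface with
$l\in\mathcal D\cap[1,2]$ and locally constant off their union. Hence it is
constant along orbits. Multiply it by a cut-off function of $\mathcal H/\e^2$
that is supported in $(-e,e)$ and equals $1$ near $0$. Returning to the original
variables and changing $\e$ by a bounded factor, we obtain (2).
\end{proof}

Fix a small $\e_0>0$, to be decreased once in Lemma~\ref{Rig}, and write
$Q=Q_{\e_0}$, $\tau=\tau_{\e_0}$. For $h\ge1$ let $\mathcal E_h$ be the class of
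continuous matrices $G$ such that
$$h^{-1}\Id\le\sigma(y,t)\le h\,\Id,\qquad
\|\sigma(y,t)-\sigma(z,t)\|\le h|y-z|\qquad(|y|,|z|\le\e_0,\ t\ge0).$$
No periodicity in $t$ is required here.

\begin{Th}\label{Th1}
Let the origin be a twist equilibrium and let $h\ge1$. There are $\e_1,c,C>0$
such that for all $\e\le\e_1$, $|y_0|\le c\e$, $\mu>0$ and $G\in\mathcal E_h$,
\begin{align}
\PP(\tau_\e\le s\,\e^2\mu^{-2})&\le C\sqrt{s\ln(1/s)},&&0<s\le1/2,\label{low}\\
\PP(\tau_\e> s\,\e^2\mu^{-2})&\le Ce^{-s/C},&&s>0.\label{up}
\end{align}
If the noise matrix is $a(t)G$ with $a>0$ continuous, and if
$s=\mu^2\e^{-2}\int_0^\infty a^2dt\le1/2$, then
$\PP(\tau_\e<\infty)\le C\sqrt{s\ln(1/s)}$.
\end{Th}

In particular, the equilibrium is strongly stable on $[0;T_\mu]$ uniformly for
$G\in\mathcal E_h$ whenever $T_\mu=o(\mu^{-2})$.

\begin{proof}
We follow Nash's energy and entropy method~\cite{Na}. Introduce $z=y/\e$ and
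$s=\mu^2t/\e^2$. Let $p(z,s)$ be the density of the process killed on the unit
sphere. It is the Dirichlet Green function of
$$\partial_sp=\dv(\sigma\nabla p+p\dv\sigma-bp),\qquad
\dv b=0,\qquad |\dv\sigma|\le C\e ,$$
where $b$ is the rescaled drift. Away from $s=0$ it is a bounded weak solution
with values in $W^{1,2}_0$~\cite{Ar}, and $\|p\|_1\le1$. The term with $b$
disappears when the equation is tested with a function of $p$ vanishing at
$p=0$. Therefore the constants below do not depend on $b$.

Testing with $p$ gives
\begin{equation}\label{en}
\frac d{ds}\|p\|_2^2\le-\frac2h\|\nabla p\|_2^2+C\e\|p\|_2\|\nabla p\|_2 .
\end{equation}
Together with Nash's inequality
$\|p\|_2^{2+4/d}\le C\|\nabla p\|_2^2\|p\|_1^{4/d}$, this yields
\begin{equation}\label{nash}
\|p(s)\|_2^2\le C(1+s^{-d/2}).
\end{equation}
For small $\e$, \eqref{en} and the Poincar\'e inequality give exponential decay
of $\|p\|_2$ for $s\ge1$. This proves \eqref{up}.

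Next let $B(p)=(1+p)\ln(1+p)-p$. Testing with $\ln(1+p)$ gives
$$\frac d{ds}\int B(p)\le-\frac1{2h}\int\frac{|\nabla p|^2}{1+p}+C .$$
By Jensen's inequality,
$0\le\int B(p)\le\int p\ln(1+p)\le\ln(1+\|p\|_2^2)$. By the Cauchy--Schwarz
inequality, $\|\nabla p\|_1^2\le C\int|\nabla p|^2/(1+p)$. Hence \eqref{nash}
implies $\int_{s/2}^{s}\|\nabla p\|_1\le C\sqrt{s\ln(1/s)}$ for $s\le1/2$.
Summing over dyadic intervals, we get the same bound for
$\int_0^s\|\nabla p\|_1$.

Finally, test with $\chi=\chi_\e$. In the new variables
$\partial_s\chi+b\cdot\nabla\chi=0$ and $|\nabla\chi|\le C$, so
$$\Big|\frac d{ds}\int\chi p\Big|
=\Big|\int(\sigma\nabla p+p\dv\sigma)\cdot\nabla\chi\Big|
\le C(\|\nabla p\|_1+1).$$
Since $\int\chi p\to1$ as $s\to0$, the survival probability satisfies
$\int p\ge\int\chi p\ge1-C\sqrt{s\ln(1/s)}$. This is \eqref{low}.

For the matrix $a(t)G$, use the time $s=\mu^2\e^{-2}\int_0^ta^2$. The new drift
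is still divergence free and $\chi$ is still a first integral, so the same proof
applies.
\end{proof}

We shall need one consequence of these estimates: shortly after the start, the
solution is spread over $K$. From now on, integrals over $K$ mean integrals over
$K\cap Q$.

\begin{Lem}\label{Samp}
For $h\ge1$ and $\nu>0$ there is $s_2>0$ with the following property. For every
$s_1\in(0,s_2)$ and every sufficiently small $\rho$ there is $M>0$ such that
\begin{equation}\label{samp}
\PP(\tau_\rho\le\xi)+\EE\big[v(y(\xi),\xi);\ \xi<\tau_\rho\big]
\le4\nu+M\int_{K\cap Q_\rho}v .
\end{equation}
Here $y_0=0$, $G\in\mathcal E_h$, $\mu>0$, $v:Q\to[0,1]$ is any Borel function,
and $\xi$ is any random time, independent of the solution, such that
$\xi\bmod2\pi$ has density at most $2$ and
$\PP(s_1\le\mu^2\xi/\rho^2\le s_2)\ge1-\nu$.
\end{Lem}

\begin{proof}
By \eqref{low}, choose $s_2$ such that
$\PP(\tau_\rho\le s_2\rho^2\mu^{-2})\le\nu$. By \eqref{nash} and the
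Cauchy--Schwarz inequality, the left side of \eqref{samp} is at most
$$2\nu+C(s_1)\Big(\rho^{-d}\int_{Q_\rho}v^2\Big)^{1/2}
\le2\nu+C(s_1)\Big(\frac{|Q_\rho\setminus K|}{\rho^d}\Big)^{1/2}
+C(s_1)\Big(\rho^{-d}\int_{K\cap Q_\rho}v\Big)^{1/2}.$$
The middle term on the right is at most $\nu$ for small $\rho$, by
Lemma~\ref{KAM}. The last term is at most $\nu+M\int_{K\cap Q_\rho}v$ for a
suitable $M$.
\end{proof}

\section{First integrals with bounded Hessian}

A function $u$ has \emph{bounded Hessian} in an open set $\Omega$ if $D^2u$ is a
measure of finite total variation $|D^2u|(\Omega)$. Locally, this property is
preserved by smooth changes of the variables $y$. By mollification and Fatou's
lemma, it passes to almost all coordinate slices. A function of two variables
with bounded Hessian has a continuous representative~\cite{De}.

We also use two theorems of Birkhoff on area-preserving twist maps of a compact
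annulus (see~\cite[Ch.~I]{He}, \cite[\S13.2]{KH}). An \emph{invariant graph}
means an invariant graph of a continuous function of the angle. First, invariant
graphs are uniformly Lipschitz, so their union is closed. Second, if two
disjoint invariant graphs have no invariant graph strictly between them, then
some orbit passes from any neighbourhood of one to any neighbourhood of the
other.

\begin{Lem}\label{Tw}
Let $F$ be a smooth area-preserving twist map of a compact annulus in
$\T\times\R$ bounded by two invariant $C^1$ graphs. Suppose that $F$ has at most
countably many periodic points. Let $u$ be continuous, let $u\circ F=u$, and
suppose that for almost every $\theta$ the function $u(\theta,\cdot)$ is
Lipschitz with derivative of bounded variation. Then $u$ equals the same
constant on both boundary curves.
\end{Lem}

\begin{proof}
First, $u$ is constant on each invariant graph. If the rotation number is
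irrational, all orbits on the graph have the same limit set. If it is rational,
every orbit tends to a periodic one, so the range of $u$ on the graph is
countable and connected.

Fix $\theta_0$ such that the vertical segment $\theta=\theta_0$ contains no
periodic point and $g=u(\theta_0,\cdot)$ has the stated regularity. Let $Z$ be
the closed set of points of this segment that lie on invariant graphs. It
contains both ends of the segment.

The function $g$ takes equal values at the ends of each complementary interval
of $Z$. Indeed, invariant graphs through these ends either meet, or satisfy the
hypothesis of Birkhoff's second theorem. Thus the total increment of $g$ equals
$\int_Zg'$.

Suppose this integral is nonzero. Since $g'$ is continuous outside a countable
set, there is a nonisolated point of $Z$ near which $g$ is strictly monotone. No
complementary interval of $Z$ fits into such a neighbourhood. Hence $Z$ contains
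an interval $Z'$ on which $g$ is injective. Invariant graphs through distinct
points of $Z'$ are then disjoint.

Let $\widetilde F$ be a lift of $F$, and let $\pi_1$ denote the angular
coordinate. For integers $j$ and $n\ge1$, the function
$$I\mapsto\pi_1\widetilde F^n(\theta_0,I)-\theta_0-2\pi j$$
has no zero in $Z$, since a zero lying on an invariant graph is a periodic
point. So it has constant sign on $Z'$. It follows that all invariant graphs
through $Z'$ have the same rotation number.

This number is not rational, since otherwise the graphs would carry uncountably
many periodic points. It is not irrational either. By the twist condition, two
disjoint graphs induce strictly ordered lifts of circle homeomorphisms, and the
rotation number is strictly monotone at irrational values~\cite[\S11.1]{KH}.
This contradiction proves the lemma.
\end{proof}

\begin{Lem}\label{Rig}
Let a twist equilibrium satisfy {\rm(N)}, and let $\e_0$ be small enough.
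\begin{enumerate}
\item Let $u$ be a bounded first integral with bounded Hessian in $\{y\ne0\}$,
equal to zero outside $Q$. Then $u=0$ almost everywhere on $K$.
\item In case {\rm(a)}, let $\Omega\subset Q$ be the open region between two
tori of $K$, and let $u$ be a bounded first integral with bounded Hessian in
$\Omega$. Then $\nabla u=0$ almost everywhere on $K\cap\Omega$.
\end{enumerate}
\end{Lem}

\begin{proof}
We first show that two tori of $K$ near the origin, on the same level
$\mathcal H=E$, cut out of each section $\theta_2=\mathrm{const}$ an annulus on
which the return map is a twist map in $(\theta_1,I_1)$. In case (a) this
follows at once from the normal form.

In case (b), work in the convex region
$\mathcal S=\{I_j>(I_1+I_2)^{5/4},\ j=1,2\}$ of the unscaled actions. It
contains the tori of $K$ if the thresholds for $\e$ in Lemma~\ref{KAM} are taken
small enough. In $\mathcal S$, the derivatives of order at most two of the
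remainder $\mathcal O(|x|^5)$ with respect to $(\theta,I)$ are
$\mathcal O(|I|^{1/8})$. Hence the equation $H=E$ determines $I_2$ as an
increasing function of $I_1$, with slope close to $-\omega_1/\omega_2$. Its
graph stays in $\mathcal S$ as $I_1$ increases through small values, so the
whole region between the two tori lies over $\mathcal S$.

With $\theta_2$ as time, the motion on the level has Hamiltonian $-I_2$. Its
second derivative in $I_1$ is
$\omega_2^{-3}A\omega^\perp\cdot\omega^\perp+o(1)$ as $I\to0$. Its other second
derivatives in $(\theta_1,I_1)$ are $o(1)$. The variational equations now give
the twist property.

For almost every $(E,\theta_2)$, or almost every $\theta_2$ in case (a), the
restriction of $u$ to the section has locally bounded Hessian and is invariant
almost everywhere. Its continuous representative is invariant everywhere, and
has the regularity required in Lemma~\ref{Tw} on almost every vertical. By (N)
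and Lemma~\ref{Tw}, it takes a single value on all the tori of $K$ under
consideration in this section.

This proves (2), because the gradient of a Sobolev function vanishes almost
everywhere on each level set. For (1), take an invariant hypersurface from the
proof of Lemma~\ref{KAM}, with $l\in\mathcal D\cap[1,2]$ and with $\e$
comparable to a large fixed multiple of $\e_0$. It lies outside $\overline Q$
and contains a torus on every energy level that meets $Q$. The single value is
therefore zero.
\end{proof}

The next lemma converts this rigidity into a choice of noise. It is a form of
the convex duality used in the control of diffusions (cf.~\cite{FV}).

\begin{Lem}\label{HB}
Let $\Omega$ be an open subset of the phase space, let $\Omega'\subset\Omega$ be
open and bounded, and let $\varphi\in L^1(\Omega')$, $\alpha>0$. Suppose that
$\int\varphi u\le\alpha|D^2u|(\Omega)$ for every bounded first integral $u$ with
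bounded Hessian in $\Omega$ that vanishes outside $\Omega'$. Then for every
$\eta>0$ there are a function $m$ and a symmetric matrix $S$, both smooth and
compactly supported in $\Omega$, such that
$$\sup\|S\|\le\alpha,\qquad \|Xm+\dv^2S-\varphi\|_{L^1(\Omega')}\le\eta .$$
\end{Lem}

\begin{proof}
The functions $Xm+\dv^2S$ with $\sup\|S\|\le\alpha$ form a convex subset of
$L^1(\Omega')$. If $\varphi$ is not in its closure, the Hahn--Banach theorem
gives $u\in L^\infty(\Omega')$ with
$$\int\varphi u>\sup_{m,S}\int u\,(Xm+\dv^2S).$$
Extend $u$ by zero to $\Omega$. Since the supremum is finite, $Xu=0$ and $u$ has
bounded Hessian in $\Omega$. The supremum then equals $\alpha|D^2u|(\Omega)$,
contrary to the hypothesis.
\end{proof}

\section{Lifetime under continuous perturbations}

Let $\mathcal C$ be the set of continuous positive definite matrices $\sigma$ on
$\overline Q$, with the uniform topology. They are $2\pi$-periodic in $t$ in
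case (a) and independent of $t$ in case (b). The set $\mathcal C$ is open in a
Banach space, so its residual subsets are dense.

\begin{Th}\label{Th2}
Let a twist equilibrium satisfy {\rm(N)}, and let $y_0=0$. For every $\sigma$ in
a residual subset of $\mathcal C$ the following statements hold.
\begin{enumerate}
\item Along some sequence $\mu\to0$ we have $\mu^2\tau_\e\to0$ in probability
for all $\e\in(0,\e_0]$.
\item In case {\rm(a)}, along another sequence $\mu\to0$ we have
$\mu^2\tau_\e\to\infty$ in probability for all $\e\in(0,\e_0]$.
\end{enumerate}
\end{Th}

The proof rests on two lemmas. Put $\mathcal L_\sigma=\mu^{-2}X+\sigma:D^2$, and
for the solution started from $y$ at time $t$ define
$$v_{\sigma,\mu}(y,t)=\EE_{y,t}\big(1-e^{-\mu^2(\tau-t)}\big).$$
If $\sigma$ is smooth, then $v=v_{\sigma,\mu}$ is smooth on $\overline Q$, and
\begin{equation}\label{veq}
\mathcal L_\sigma v=v-1\ge-1,\qquad0\le v\le1,\qquad v|_{\partial Q}=0 .
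\end{equation}

\begin{Lem}\label{Out}
Assume {\rm(N)}. Let $\sigma_0\in\mathcal C$ be smooth and let $\kappa,\eta>0$.
\begin{enumerate}
\item There is a smooth compactly supported symmetric matrix $S_1$ on the phase
space, independent of $\mu$, such that $\sup\|S_1\|\le\kappa$ and
$\int_Kv_{\sigma_0+S_1,\mu}\le\eta$ for all small $\mu$.
\item For every small $\mu$ there is a smooth $\sigma\in\mathcal C$ with
$\sup\|\sigma-\sigma_0\|\le\kappa$ and $v_{\sigma,\mu}(0,0)\le\eta$.
\end{enumerate}
\end{Lem}

\begin{proof}
We may assume that $\kappa$ is less than the smallest eigenvalue of $\sigma_0$
on $\overline Q$. Let $M,p_0>0$. By Lemma~\ref{Rig}(1), we can apply
Lemma~\ref{HB} with $\Omega=\{y\neq0\}$, $\Omega'=Q\cap\Omega$ and
$\varphi=-M{\bf1}_K$. We obtain $m$ and $S$, vanishing near $y=0$, such that
$$\sup\|S\|\le\kappa p_0/2,\qquad
\|Xm+\dv^2S+M{\bf1}_K\|_{L^1(Q)}\le p_0 .$$
Put $p=p_0-\mu^2m$. For small $\mu$ we have $p_0/2\le p\le2p_0$, so
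$p\sigma_0+S$ is positive definite.

Let $v$ be any smooth function on $\overline Q$ with $0\le v\le1$ and
$v|_{\partial Q}=0$. Integration by parts, with outer normal $n$, gives
$$\int_Q(p\mathcal L_{\sigma_0}v+S:D^2v)
=\int_Qv\big(Xm+\dv^2S+\dv^2(p\sigma_0)\big)
+\int_{\partial Q}(p\sigma_0+S)n\cdot\nabla v .$$
The boundary term is nonpositive, because $\nabla v=-|\nabla v|n$ on
$\partial Q$. Hence
\begin{equation}\label{key}
\int_Q(p\mathcal L_{\sigma_0}v+S:D^2v)\le-M\int_Kv+Cp_0+o(1),\qquad\mu\to0 .
\end{equation}
Here $C$ depends only on $\sigma_0$ and $Q$, and $o(1)$ is uniform in $v$.

(1) Take $M=1$, $S_1=S/p_0$ and $v=v_{\sigma_0+S_1,\mu}$. As $\mu\to0$, the
matrix $pS_1$ tends to $S$ in $C^2$, and $p(\sigma_0+S_1)$ is positive definite.
So \eqref{key} also holds with $pS_1$ in place of $S$. Its left side is then
$\int p\mathcal L_{\sigma_0+S_1}v\ge-2p_0|Q|$, by \eqref{veq}. Thus
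$\int_Kv\le C'p_0+o(1)$, and it suffices to take $p_0$ small.

(2) Let $\nu=\eta/7$. We apply Lemma~\ref{Samp} to the solution with matrix
$\sigma_0$ and to an exponential time $\xi$ of rate $\Lambda\mu^2$, where
$\Lambda^{-1}=T\rho^2$. The variable $\mu^2\xi/\rho^2$ is exponential with mean
$T$. We choose $T$, then $s_1$, then $\rho$ so small that the lemma applies for
all small $\mu$ and $\Lambda^{-1}\le\nu$. This fixes $M$.

Define the occupation density $q\ge0$ of this solution by
$$\int_Qq\,\phi=\mu^2\,\EE\int_0^\tau e^{-\Lambda\mu^2t}\phi(y(t),t)\,dt .$$
It is the Dirichlet Green function of $\Lambda-\mathcal L_{\sigma_0}$ with pole
at the initial point, so it is smooth on $\overline Q\setminus\{y=0\}$. Also
$\int q\le\Lambda^{-1}\le\nu$. For $v$ as above, It\^o's formula and
\eqref{samp} give
\begin{equation}\label{dyn}
\int_Qq\,\mathcal L_{\sigma_0}v
=\EE[v(y(\xi),\xi);\ \xi<\tau]-v(0,0)\le4\nu+M\int_Kv-v(0,0).
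\end{equation}
Now put $\sigma=\sigma_0+S/(p+q)$. This matrix is smooth and lies within
$\kappa$ of $\sigma_0$. Take $v=v_{\sigma,\mu}$ and add \eqref{key} to
\eqref{dyn}. The integrals over $K$ cancel, and by \eqref{veq}
$$-2p_0|Q|-\nu\le\int_Q(p+q)\mathcal L_\sigma v\le4\nu+Cp_0+o(1)-v(0,0).$$
Choosing $p_0$ and then $\mu$ small gives $v(0,0)\le\eta$.
\end{proof}

\begin{Lem}\label{In}
Assume {\rm(N)} in case {\rm(a)}. Let $\sigma_0\in\mathcal C$ be smooth and
independent of $y$ near $y=0$. Let $\kappa,\eta>0$ and $0<\e\le\e_0$. For every
small $\mu$ there is a Lipschitz $\sigma\in\mathcal C$ with
$\sup\|\sigma-\sigma_0\|\le\kappa$ and $\EE_{0,0}\,e^{-\mu^2\tau_\e}\le\eta$.
\end{Lem}

\begin{proof}
Again assume that $\kappa$ is less than the smallest eigenvalue of $\sigma_0$.
Take $r\le\e$ such that $\sigma_0$ does not depend on $y$ in $Q_r$. Consider the
first integrals
$$\zeta=\chi_{cr},\qquad\psi=\chi_r(1-\chi_{c^2r}).$$
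We have $\psi=1$ wherever $\nabla\zeta\ne0$, while $\zeta=1$ and $\psi=0$ on
$Q_{c^3r}$.

The tori of $K$ surround $\{y=0\}$ and shrink to it. Choose a torus of $K$ in
$Q_{c^3r}$. Next choose $\chi=\chi_{r'}$ supported strictly inside this torus,
and then a second torus of $K$ in $Q_{cr'}$. Let $\Omega$ be the region between
the two tori. Mollification gives a smooth $\widetilde\chi$ with
$|\widetilde\chi-\chi|\le\delta$ that equals $\chi$ outside a compact subset of
$\Omega$.

Put $\varphi=-\dv^2(\widetilde\chi\sigma_0)$. Let $u$ be a bounded first
integral with bounded Hessian in $\Omega$. By Lemmas~\ref{KAM}(2) and
\ref{Rig}(2), $\sigma_0\nabla\chi\cdot\nabla u=0$ almost everywhere. Therefore
$$\int_\Omega\varphi u
=\int_\Omega\sigma_0\nabla(\widetilde\chi-\chi)\cdot\nabla u
=-\int_\Omega(\widetilde\chi-\chi)\,\sigma_0:D^2u
\le C\delta\,|D^2u|(\Omega).$$
Given $p_0>0$, Lemma~\ref{HB} yields $m$ and $S$ supported in $\Omega$ with
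$\sup\|S\|\le C\delta$ and $\|Xm+\dv^2S-\varphi\|_1\le p_0$. Define
$$p=\chi+p_0\zeta-\mu^2m,\qquad
\sigma=\sigma_0+\frac{(\widetilde\chi-\chi)\sigma_0+S}{p}\ \text{ in }\Omega,
\qquad\sigma=\sigma_0\ \text{ elsewhere}.$$
For small $\mu$ we have $p\ge\chi$ everywhere and $p\ge p_0/2$ in $\Omega$. Take
$\delta$ to be a small multiple of $\kappa p_0$. Then $\sigma$ is Lipschitz and
lies within $\kappa$ of $\sigma_0$.

The function $W(y,t)=\EE_{y,t}\,e^{-\mu^2(\tau_\e-t)}$ is a classical solution
of $\mathcal L_\sigma W=W$ in $Q_\e$, and $0\le W\le1$. Multiply this equation
by $\psi^2W$ and integrate. Since $X\psi=0$, and $\sigma=\sigma_0$ on the
support of $\psi$, we obtain
$$\int\psi^2|\nabla W|^2\le C\int|\nabla\psi|^2 .$$
In particular, $\int|\nabla\zeta||\nabla W|$ is bounded independently of $p_0$
and $\mu$.

Now multiply the equation by $p$. We have $Xp=-\mu^2Xm$ and
$p\sigma=\widetilde\chi\sigma_0+S+(p_0\zeta-\mu^2m)\sigma_0$. Hence
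\begin{align*}
\int\chi W\le\int pW
&=\int W(Xm+\dv^2S-\varphi)-p_0\int\sigma_0\nabla\zeta\cdot\nabla W
-\mu^2\int W\dv^2(m\sigma_0)\\
&\le Cp_0+o(1),\qquad\mu\to0,
\end{align*}
where $C$ does not depend on $p_0$.

It remains to pass to the value at the origin. Choose $\xi$, $\rho$ and $M$ for
$\sigma_0$ as in the proof of Lemma~\ref{Out}(2), with $Q_\rho$ inside the inner
torus. These choices do not depend on $p_0$. In $Q_\rho$ we have
$\sigma=\sigma_0$ and $\chi=1$. By the Markov property and \eqref{samp},
$$W(0,0)\le\PP(\tau_\rho\le\xi)+\EE[W(y(\xi),\xi);\ \xi<\tau_\rho]
\le\tfrac47\eta+M(Cp_0+o(1)).$$
Take $p_0$ and then $\mu$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
For integers $k\ge1/\e_0$ let
\begin{align*}
\mathcal U_k&=\{\sigma\in\mathcal C:\ \EE(1-e^{-\mu^2\tau})<1/k
\ \text{ for some }\mu\in(0,1/k)\},\\
\mathcal V_k&=\{\sigma\in\mathcal C:\ \EE\,e^{-\mu^2\tau_{1/k}}<1/k
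\ \text{ for some }\mu\in(0,1/k)\}.
\end{align*}
Extend the coefficients outside $Q$ by radial projection. For fixed $\mu$, the
law of the solution depends continuously on $\sigma$~\cite[Ch.~7, 11]{SV}. By
nondegeneracy, the exit time from a ball is almost surely a continuous
functional of the path. So both sets are open.

The set $\mathcal U_k$ is dense by Lemma~\ref{Out}(2). In case (a), the set
$\mathcal V_k$ is dense by Lemma~\ref{In}, because the matrices $\sigma_0$
allowed there are dense in $\mathcal C$. Every
$\sigma\in\bigcap\mathcal U_k$ satisfies (1), and every
$\sigma\in\bigcap\mathcal V_k$ satisfies (2).
\end{proof}

\begin{Rem}\rm
The mechanism resembles the ratchet driven by state-dependent diffusion that was
described by B\"uttiker and Landauer~\cite{Bu,La}. Heuristically, the flow
equalizes the density $p$ across a resonance gap, while between the gaps
diffusion equalizes $\sigma p$. A small sawtooth in $\sigma$ therefore changes
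$p$ by a fixed factor at each gap, and there are infinitely many gaps.
Lemma~\ref{HB} produces such a profile without any description of the motion
inside the gaps. The proof gives no rates, and it leaves H\"older continuous
matrices undecided.
\end{Rem}

\section{Instability under damped perturbations}

By Theorem~\ref{Th1}, a noise $G=a(t)\Id$ with positive continuous $a\in L^2$
removes the solution from a small ball with probability tending to zero as
$\mu\to0$. A relative correction that vanishes as $t\to\infty$ can reverse this
along a sequence of values of $\mu$.

\begin{Th}\label{Th3}
Let a twist equilibrium satisfy {\rm(N)}, and let $h,L>0$. There is a smooth
$d\times d$ matrix $G(y,t)$, independent of $\mu$, such that
$$\|G\|\le L,\qquad\|G(y,t)-G(z,t)\|\le L|y-z|,\qquad
\int_0^\infty\sup_y\|\sigma(y,t)\|\,dt\le h,$$
and the solution of \eqref{GSP} with $y_0=0$ satisfies
$$\limsup_{\mu\to0}\PP(\tau_{\e_0}<\infty)=1 .$$
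Moreover, $G=a(t)(\Id+o(1))$ as $t\to\infty$, uniformly in $y$, with a smooth
positive function $a\in L^2(0,\infty)$.
\end{Th}

\begin{proof}
Let $b_k=2^{-k}b_0$, where $b_0>0$ is small. We construct times $t_k\to\infty$
and lengths $\Delta_k$ with $t_{k+1}-t_k\in[\Delta_k,\Delta_k+2\pi]$. Apart from
a short transition, $G$ will equal $a_kG_k$ on $[t_k,t_{k+1}]$, with a constant
$a_k>0$. Start with $t_0=0$, $\Delta_0=1$, $G_0=\Id$ and a small $a_0$.

Suppose that the stages $0,\dots,k-1$ have been constructed, and for the moment
continue the last one for all time. The resulting matrix belongs to some class
$\mathcal E_{h'}$. Let $T=t_{k-1}+\Delta_{k-1}$ and $\nu=1/k$, and let $\xi$ be
uniform on $[T,T+2\pi]$. Apply Lemma~\ref{Samp} with $\rho=R\mu$ and
$s_1=T/R^2$, where $R$ is so large that $(T+2\pi)/R^2\le s_2$. Fix
$\mu=\mu_k<1/k$ small enough for the lemma to apply, and let $M$ be the
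resulting constant.

Apply Lemma~\ref{Out}(1) with
$$\sigma_0=\tfrac12\Id,\qquad\kappa=\frac1{10k},\qquad
\eta=\frac\nu M\big(1-e^{-\mu_k^2b_k}\big).$$
Put $\sigma_k=\sigma_0+S_1$ and $G_k=(2\sigma_k)^{1/2}$. The matrix $S_1$ does
not depend on the noise amplitude. Hence we can choose $a_k$ so small that
$\int_Kv_{\sigma_k,\mu_ka_k}\le\eta$, that $a_kG_k$ is bounded by $L$ and
$L$-Lipschitz in $y$, and that $\Delta_k=b_k/a_k^2\ge2\pi$.

Consider the solution with noise $\mu_ka_kG_k$ started from $y$ at time $t$. Let
$v(y,t)$ be the probability that it stays in $Q$ until time $t+\Delta_k$. Then
$(1-e^{-\mu_k^2b_k})v\le v_{\sigma_k,\mu_ka_k}$, so $M\int_Kv\le\nu$. By
\eqref{samp} there is a deterministic time $t_k\in[T,T+2\pi]$ such that
$$\PP(\tau_\rho\le t_k)+\EE[v(y(t_k),t_k);\ t_k<\tau_\rho]\le5/k .$$
Switch to $a_kG_k$ at time $t_k$. By the Markov property,
$\PP(\tau>t_k+\Delta_k)\le5/k$ for $\mu=\mu_k$.

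Replace the jump by a smooth convex combination of the two matrices on a short
interval after $t_k$. As this interval shrinks, the solutions converge in
probability uniformly on bounded time intervals. By nondegeneracy, so do their
exit times, and the limiting exit time has no atom at $t_k+\Delta_k$. Hence for
a short enough transition
\begin{equation}\label{fin}
\PP(\tau>t_k+\Delta_k)\le6/k,\qquad\mu=\mu_k .
\end{equation}
Later stages do not change $G$ on $[0,t_k+\Delta_k]$, so \eqref{fin} holds for
the final matrix.

Convex combinations preserve the two bounds by $L$. Stage $k\ge1$ lasts at most
$2\Delta_k$, so it contributes at most $Cb_k$ to $\int\sup_y\|\sigma\|\,dt$. The
initial stage and the transitions can be made to contribute arbitrarily little.
Thus the integral is at most $h$ if $b_0$ is small. Finally, $G_k\to\Id$
uniformly, which gives the last assertion.
\end{proof}

\begin{Rem}\rm
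The matrix just constructed belongs to the class $\mathcal J_h$ of damped
perturbations in~\cite{Sul}. Thus the Lyapunov function in
\cite[Theorem 2]{Sul} cannot be replaced by Lyapunov stability, and this failure
is generic among twist equilibria. It also follows that under (N) no such
Lyapunov function exists, so Theorem~\ref{Th1} cannot be obtained from one.
\end{Rem}

\section{Examples}\label{Ex}

1. Take the kicked Duffing oscillator
$$H=\alpha(t)\frac{x_1^2+x_2^2}2+\beta(t)\frac{x_1^4}4 .$$
Here $\alpha$ and $\beta$ are smooth and $2\pi$-periodic, and within one period
they are supported in $(\pi,2\pi)$ and $(0,\pi)$, respectively. Suppose that
$\int_0^{2\pi}\beta\,dt=1$ and that $\phi=\int_0^{2\pi}\alpha\,dt$ satisfies
$e^{ik\phi}\ne1$ for $k=1,\dots,4$. Averaging the quartic term gives
$3I_1^2/(16\pi)$, so the origin is a twist equilibrium of type (a).

The values $z_j=x_1(2\pi j)$ determine the orbit and satisfy
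$$z_{j+1}+z_{j-1}=2z_j\cos\phi-z_j^3\sin\phi .$$
Orbits of period $n$ solve $n$ cubic equations in $n$ unknowns. Since
$\sin\phi\neq0$, this system has no complex solutions at infinity, and hence has
finitely many solutions. Thus (N) holds, and all three theorems apply.

2. Consider the triangular Lagrange points of the planar circular restricted
three-body problem. They are twist equilibria of type (b) for all mass ratios
below the Routh value, with three exceptions~\cite{DD}. By Theorem~\ref{Th1},
their lifetime in a ball of radius $\e$ is of order $\e^2\mu^{-2}$ under
Lipschitz noise that is nondegenerate in all four phase variables. We have not
verified (N) for this problem.

3. The Hamiltonian $H=\omega_1I_1+I_1^2$ has a twist equilibrium and the
Lyapunov function $|x|^2$. By the results of~\cite{Sul} recalled in Section~1,
the conclusions of Theorems~\ref{Th2}(1) and~\ref{Th3} are false for it. So
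condition (N) cannot be omitted.

\end{document}
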